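# Near-optimal communication for approximate $L_p$ compromises in multiobjective network resource allocation

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that $N$ agents on a known connected graph share one resource. Each agent has a scalar decision in an interval and $K$ convex Lipschitz objectives, measured from their local ideal values. Starting from a feasible allocation, the agents want to approximately minimize the weighted $L_p$ norm of the $K$ network totals. We determine how many bits this takes. Put $\gamma=(p-1)/(2p-1)$, and charge $K^\gamma\min\{n,K\}^{1-\gamma}$ for a link of a rooted spanning tree that has $n$ agents below it. Fix $p\in(1,\infty]$ and sufficiently small tolerances, and let $K$ be large and $N\geqslant K^2$. Then, on every graph, the randomized communication complexity equals the cost of the cheapest tree, up to factors polylogarithmic in $N$. On graphs of polylogarithmic diameter this means about $K^{1/3}$ bits per agent for the $L_2$ index and $K^{1/2}$ for the Chebyshev index, whereas a ring needs about $K$. The algorithm requires neither smoothness nor strong convexity, meets all constraints exactly, and stops after a predefined number of rounds.

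**Keywords** distributed optimization, multiobjective optimization, weighted $L_p$ preference index, communication complexity, resource allocation

## 1 Introduction

An allocation in a network is usually judged by several criteria. A dispatch of generators, for example, has a cost in each price scenario and an emission level at each monitored site. A standard compromise minimizes the weighted $L_p$ distance to the ideal point. Li and Ding [1] used this index for distributed resource allocation. Zhang et al. [2] gave predefined-time algorithms for it, and Gong et al. [3] added local constraints and event-triggered communication.

One motivation of [2] is that the burden of coordination grows with the number $K$ of objectives. Its algorithms distribute the computation, but each agent still sends $2(K+1)$ signals to every neighbor. Moreover, its index is applied to each agent separately, so it does not balance the network totals. Price-directive methods [4–6] can balance the totals, and their direct implementation gives the agents one price for each of the $K$ totals. This raises the question of how much communication a compromise among $K$ objectives really needs.

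Related studies do not answer it. The necessity of prices for efficient allocation is examined in [7], and coordination by one broadcast message in [8]. The federated method of [9] has an upload independent of $K$, but it seeks a Pareto stationary point of a shared model and sends messages of the size of that model. Communication bounds are also known for general convex and linear programs [10,11] and for evaluating the $L_p$ norm of a distributed sum [12].

The contributions of this paper are as follows. They concern scalar decisions, convex Lipschitz objectives, locally known weights, and a feasible starting allocation.

(1) We give an algorithm that minimizes the $L_p$ index of the network totals within a factor $1+\varepsilon$ and an additive error $\tau$. Its cost is polynomial in $1/\varepsilon$ and polylogarithmic in $1/\tau$. Unlike [2], it allows nonsmooth objectives and box constraints. Its main ingredient is a hierarchy of price lists, in which a group of $n\leqslant K$ agents exchanges only about $K^\gamma n^{1-\gamma}$ bits on prices with the rest of the network.

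(2) For fixed $p>1$, fixed small tolerances, large $K$ and $N\geqslant K^2$, we prove that the algorithm is optimal on every connected graph, up to factors polylogarithmic in $N$. The lower bound covers all randomized interactive protocols.

(3) We evaluate the complexity for rings, grids, and graphs of small diameter. This shows how the choice of $p$ and the topology together determine the cost of a compromise.

To our knowledge, the exponent $\gamma$ and this characterization are new. Several tools are borrowed. The inner iteration adapts Young's parallel packing and covering method [6], which builds on [5]. The information argument follows [13]. Passing from cuts to whole graphs by embeddings follows [14–16].

Section 2 states the problem. Section 3 gives the algorithms, their analysis, and the lower bound. Section 4 treats examples, and Section 5 concludes.

**Notations.** The conjugate exponent of $p\in(1,\infty]$ is $q$, and $\gamma=1/(1+q)=(p-1)/(2p-1)$. Thus $\gamma=1/2$ for $p=\infty$. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. For $\varepsilon,\tau\in(0,1/2)$, put $\mathcal L=\ln(NK/(\varepsilon\tau))$. We write $\mathrm{poly}$ for a quantity bounded by $(\mathcal L/\varepsilon)^{O(1)}$, with absolute constants.

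## 2 Preliminaries and problem formulation

### 2.1 Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be undirected and connected, with $N\geqslant2$ agents. For a link $e$ of a rooted spanning tree $\mathcal T$, let $n_e$ be the number of agents below $e$. Define

$$b(n)=K^\gamma\min\{n,K\}^{1-\gamma},\qquad b(\mathcal T)=\sum_{e\in\mathcal T}b(n_e),\qquad \mathcal B(\mathcal G)=\min_{\mathcal T}b(\mathcal T).\tag{1}$$

The minimization is a single-sink buy-at-bulk problem [16]. For $f:\mathcal E\to[0,\infty)$ and $W\subset\mathcal V$, let $f(\partial W)$ be the sum of $f$ over the links leaving $W$.

**Lemma 1** ([17]). For every $f:\mathcal E\to[0,\infty)$, some spanning tree $\mathcal T$ satisfies
$$\sum_{ij\in\mathcal E}f_{ij}\operatorname{dist}_{\mathcal T}(i,j)\leqslant O(\log^3N)\sum_{e\in\mathcal E}f_e .$$

### 2.2 Communication and information

A protocol runs for finitely many synchronous rounds, in which neighbors exchange binary messages. Each message has a header giving its round, sender, receiver, and length. Headers are charged, so timing carries no free information. The *cost* is the worst-case total number of bits over all links. Local computation is free. Our algorithm uses private random bits, and the lower bound also allows public ones.

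Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$. A random binary string $\Pi$ of mean length $f$ satisfies

$$\mathsf H(\Pi)\leqslant f+3\sqrt f,\tag{2}$$

because the entropy of its length is at most that of a geometric variable of mean $f$.

**Lemma 2** ([13, Section 6]). Two players hold bits $X$ and $Y$. A fair coin $D$ selects one player, whose bit is uniform, and the other bit is zero. For any private-coin protocol, let $\Pi$ be the transcript and $\Pi_{xy}$ its law on input $(x,y)$. Then
$$\mathsf I(X,Y;\Pi\mid D)\geqslant\tfrac18\operatorname{TV}(\Pi_{00},\Pi_{11})^2,$$
where $\operatorname{TV}$ is total variation distance.

### 2.3 Pareto optimum and weighted $L_p$ preference index

Agent $i$ has a decision $x_i\in X_i$, a demand $d_i$, and objectives $C_i^1,\ldots,C_i^K$. It knows ideal values $C_i^{k*}\leqslant\min_{X_i}C_i^k$, such as the unconstrained local minima used in [2]. It also knows positive weights $\omega_i^k$, which we place inside the $p$-th power. Set

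$$g_i^k=\omega_i^k(C_i^k-C_i^{k*})\geqslant0,\qquad g_i=(g_i^1,\ldots,g_i^K),\qquad U(\boldsymbol x)=\Big\|\sum_i g_i(x_i)\Big\|_p .$$

For $p<\infty$, a feasible minimizer of $U$ is Pareto optimal for the totals $\sum_ig_i^k$: none can be lowered without raising another. For $p=\infty$ it is weakly Pareto optimal.

The index in [2] is instead $\sum_i\|g_i(x_i)\|_p$. Once the weights are known, that index is separable, and our lower bound does not concern it. However, its minimizer can be a poor compromise for the network. Take $2K$ agents with $X_i=[0,1]$ and $d_i=1/2$. Let $K$ of them have $g_i(x)=xe_1$, and let the others have $g_i(x)=2xe_k$ for $k=1,\ldots,K$, where $e_k$ is a coordinate vector. The separable index selects the first group and gives $U=K$. The second group gives $U=2K^{1/p}$.

### 2.4 Problem formulation

We consider

$$U^*=\min\Big\{U(\boldsymbol x):\ x_i\in X_i,\ \sum_ix_i=\sum_id_i\Big\}.\tag{3}$$

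**Assumption 1.** Each $X_i$ is a closed interval of length at most one that contains $d_i$. Each $g_i^k:X_i\to[0,1]$ is convex and 1-Lipschitz. These data are known only to agent $i$.

**Assumption 2.** The graph $\mathcal G$ and the parameters $K,p,\varepsilon,\tau$ are known to all agents.

The unit bounds in Assumption 1 are a choice of common units. Changing them only rescales $\tau$.

**Definition 1.** A protocol is *$(\varepsilon,\tau)$-accurate* if each agent outputs $x_i\in X_i$ and, on every instance, with probability at least $0.99$, the allocation is feasible and $U(\boldsymbol x)\leqslant(1+\varepsilon)U^*+\tau$.

## 3 Main results

### 3.1 Description of the algorithms

Fix a rooted spanning tree $\mathcal T$ of depth $h$. It suffices to obtain the factor $1+O(\varepsilon)$ for $\varepsilon$ below a small absolute constant. Put

$$r=\lceil\varepsilon^{-1}\ln(NK+3)\rceil,\qquad H=\lceil C_0r^2\varepsilon^{-2}\mathcal L\rceil,$$

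where $C_0$ is a large absolute constant. If $p>r$, replace $p$ by $r$. This changes $U$ by a factor at most $e^\varepsilon$ and does not increase $b$. Hence we assume $p\leqslant r$ in Subsections 3.1 and 3.2.

Nonnegative scalars are summed along $\mathcal T$ in floating point and then broadcast. With $\mathrm{poly}$ bits per link, the relative error is $2^{-\mathrm{poly}}$.

**Algorithm 1 (exchange of prices and loads).**

*Lookup.* The root holds prices $y\in\mathbb R^K$ with

$$y\geqslant\varepsilon K^{-1/q}\mathbf 1,\qquad\|y\|_q\leqslant2.\tag{4}$$

Each agent wants $\langle y,v\rangle$ for $\mathrm{poly}$ private vectors $v\geqslant0$. Let $\varrho=\varepsilon K^{-1/q}/H$ and $Y_k=\lfloor y_k/\varrho\rfloor$.

1. The root, and every agent whose subtree has at least $K$ agents, stores all pairs $(k,Y_k)$. Any other agent, with a subtree of size $n$, stores the pairs with $\varrho Y_k\geqslant\theta_n:=2b(n)^{-1/q}$. These lists are nested, so each agent obtains its list from its parent.
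2. For each $v\neq0$ and each $t=1,\ldots,\lfloor2/\varrho\rfloor$, the owner of $v$ independently draws $k_t$ from the distribution $v/\|v\|_1$ and asks whether $Y_{k_t}\geqslant t$.
3. The question moves from its owner toward the root until it is at an agent that stores the full list or has $\theta_n\leqslant t\varrho$. That agent answers it, with the answer "no" if $k_t$ is not listed.
4. The estimate is $\varrho\|v\|_1$ times the number of positive answers.

*Report.* Each agent holds a vector in $[0,\infty)^K$, and the root wants their sum. Every entry is rounded, independently and without bias, to an adjacent multiple of $\varepsilon K^{-1/p}/H$. The agents count the nonzero rounded entries. If there are at most $6KH/\varepsilon$, these are sent to the root. Otherwise the whole protocol stops with output $x_i=d_i$.

**Algorithm 2 (multiplicative updates).** Each agent owns between one and $\mathrm{poly}$ variables $z_j$, together with their columns in nonnegative matrices $A$ and $R$. The matrix $A$ has $K$ rows. The matrix $R$ has one row for each agent, which sums that agent's variables, and at most two further rows. All entries are at most $e^{O(\mathcal L)}$, and the nonzero entries of $R$ are at least $e^{-O(\mathcal L)}$. The aim is to approximately solve

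$$z\geqslant0,\qquad\|Az\|_p\leqslant1,\qquad\mathbf 1\leqslant Rz\leqslant e^{3\varepsilon}\mathbf 1.\tag{5}$$

Define

$$F=Az+\varepsilon K^{-1/p}\mathbf 1,\qquad\Phi=\Big(\|F\|_p^r+\sum_\ell(Rz)_\ell^r\Big)^{1/r},\qquad\bar\Phi=\Phi+\varepsilon K^{-1/q}\|Az\|_1 .$$

The derivative $a_j=\partial\bar\Phi/\partial z_j$ is

$$a_j=\langle y,A_j\rangle+\sum_\ell R_{\ell j}\frac{(Rz)_\ell^{r-1}}{\Phi^{r-1}},\qquad y_k=\frac{\|F\|_p^{r-p}F_k^{p-1}}{\Phi^{r-1}}+\varepsilon K^{-1/q}.\tag{6}$$

Start with every $z_j$ equal to $\zeta=e^{-O(\mathcal L)}$, small enough that $\bar\Phi\leqslant2\varepsilon$. All rows of $R$ are initially *open*. Repeat the following steps.

1. Permanently close each row for which a lower estimate of $(Rz)_\ell$, accurate to within $\varepsilon$, is at least one. If no row is open, return $z$.
2. Put $w_\ell=e^{-r(Rz)_\ell}$ on open rows and $w_\ell=0$ on closed rows. Let $c_j=(R^{\mathrm T}w)_j/\|w\|_1$.
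3. Report the agents' contributions to $Az$. The root evaluates $y$ from its estimates of $F$ and $\sum_\ell(Rz)_\ell^r$. One lookup then lets each owner estimate $a_j/c_j$, which is infinite if $c_j=0$.
4. Multiply $z_j$ by $1+\eta$, where $\eta=\varepsilon/(2r)$, whenever the estimated ratio is at most $e^{10\varepsilon}$.

The run gives up after the number of iterations specified in Lemma 4.

**Algorithm 3 (improvement of a feasible allocation).** Let $\vartheta=\varepsilon\tau/(C_1NK)$, where $C_1$ is a large absolute constant. Start from $\boldsymbol x^0=\boldsymbol d$ and perform $\lceil\log_2(2NK/\tau)\rceil$ passes of the following steps.

1. Agent $i$ forms a menu consisting of the move $0$ and those moves $\pm\vartheta e^{t\varepsilon}$, $t=0,1,\ldots$, that keep it in $X_i$. Each move $\delta_j$ gets a variable $z_j$.
2. Let $\mu$ and $P$ range over geometric grids of ratio $e^\varepsilon$ covering $[\vartheta,3NK]$ and $[N\vartheta/\varepsilon,N]$, respectively. For each pair, run Algorithm 2 with $A_j=g_i(x_i^0+\delta_j)/\mu$ and two further rows with entries $(\delta_j)_+/P$ and $(\delta_j)_-/P$, the positive and negative parts. For each $\mu$, also run it with only the zero moves and no further rows.
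3. Choose a run that returned a vector $z$ and has the smallest $\mu$. If there is none, or if it uses only zero moves, keep $\boldsymbol x^0$ and end the pass.
4. Normalize each agent's variables to sum to one. Compute the weighted totals $P_+$ and $P_-$ of upward and downward moves. Multiply the weights on the side with the larger total by $\min(P_+,P_-)/\max(P_+,P_-)$, and transfer the removed weight to the zero moves.
5. Each agent takes its mean move and rounds it toward zero to a multiple of $\vartheta$. The remaining imbalance is computed exactly in units of $\vartheta$. It is removed by shortening moves of the same sign, with integer quotas passed down the tree. The result replaces $\boldsymbol x^0$.

### 3.2 Convergence analysis

**Lemma 3.** A lookup uses $b(n_e)\,\mathrm{poly}$ bits on each link $e$, and each estimate is within a factor $e^{\pm\varepsilon}$ of $\langle y,v\rangle$. A report uses $(N+Kh)\,\mathrm{poly}$ bits. If $\|Az\|_p\leqslant2$, it does not stop the protocol and gives every $F_k$ within a factor $e^{\pm\varepsilon/(4r)}$. The bit bounds always hold. The other assertions fail with probability at most $e^{-\Omega(C_0\mathcal L)}$ per estimated number.

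*Proof.* Consider a link with $n$ agents below it. If $n\geqslant K$, it carries $K=b(n)$ list entries and no questions. If $n<K$, then by (4) it carries at most $(2/\theta_n)^q=b(n)$ list entries. A question crosses it only if $t<\theta_n/\varrho$. Since $(1-\gamma)/q=\gamma$, the number of such questions is at most

$$\mathrm{poly}\cdot n\,(K/b(n))^{1/q}=\mathrm{poly}\cdot n\,(K/n)^\gamma=\mathrm{poly}\cdot b(n).$$

Every answer is correct. For a fixed $v$, the number of positive answers is a sum of independent Bernoulli variables with mean

$$\sum_t\Pr(Y_{k_t}\geqslant t)=\langle Y,v\rangle/\|v\|_1\geqslant H.$$

Also $(1-1/H)y\leqslant\varrho Y\leqslant y$. The Chernoff bound gives the stated accuracy.

For a report, measure loads in units of $\varepsilon K^{-1/p}/H$. Let $V_k$ be $(Az)_k$ in these units, so that $F_k$ equals $V_k+H$. The rounding errors are independent, centered, and bounded by one, with total variance at most $V_k$. By Bernstein's inequality, their sum has magnitude at most $\varepsilon(V_k+H)/(8r)$, except with the stated probability. Hölder's inequality gives $\sum_kV_k\leqslant2KH/\varepsilon$. Hence there are at most $2\sum_k(V_k+H)\leqslant6KH/\varepsilon$ nonzero entries. Each travels over at most $h$ links. ∎

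**Lemma 4.** Suppose that no sampling failure of Lemma 3 occurs. Any vector returned by Algorithm 2 satisfies

$$\|Az\|_p\leqslant1+O(\varepsilon),\qquad\mathbf 1\leqslant Rz\leqslant(1+O(\varepsilon))\mathbf 1.\tag{7}$$

If (5) is feasible, a vector is returned within a number of iterations that is $\mathrm{poly}$ and can be fixed in advance.

*Proof.* The prices computed by the root always satisfy (4), because the first term of $y$ in (6) has $q$-norm at most one. While $\bar\Phi\leqslant2$, Lemma 3 and (6) show that these prices are within $e^{\pm\varepsilon}$ of the true ones, and that the ratios are estimated within $e^{\pm4\varepsilon}$. The set $J$ of increased variables therefore satisfies

$$\{j:a_j\leqslant e^{6\varepsilon}c_j\}\subset J\subset\{j:a_j\leqslant e^{14\varepsilon}c_j\}.\tag{8}$$

We first bound $\bar\Phi$. By (6) and $1<p\leqslant r$, the quantity $\Phi^{r-1}a_j$ is nondecreasing in $z$. Along one update it grows by a factor at most $(1+\eta)^{r-1}\leqslant e^\varepsilon$, and $\Phi$ does not decrease. Thus $\bar\Phi$ increases by at most $e^\varepsilon\eta\sum_{j\in J}a_jz_j$.

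Let $\Psi=-r^{-1}\ln\|w\|_1$. On an open row, $r(Rz)_\ell$ increases by at most $r\eta(1+\varepsilon)\leqslant\varepsilon$. Since $1-e^{-t}\geqslant e^{-\varepsilon}t$ on $[0,\varepsilon]$, the update increases $\Psi$ by at least $e^{-\varepsilon}\eta\sum_{j\in J}c_jz_j$. Closing rows can only increase $\Psi$.

Initially $\Psi\geqslant-\varepsilon$, and $\Psi\leqslant1+\varepsilon$ whenever a row remains open after step 1. At all such times, (8) gives

$$\bar\Phi\leqslant2\varepsilon+e^{16\varepsilon}(1+2\varepsilon).$$

One more update multiplies $\bar\Phi$ by at most $1+\eta$. By induction, $\bar\Phi\leqslant1+O(\varepsilon)\leqslant2$ throughout. This proves (7).

Now let $z^*$ satisfy (5). The function $\Phi$ is a norm of $(F,Rz)$, so the triangle and Hölder inequalities give

$$\langle a,z^*\rangle\leqslant e^{3\varepsilon}(N+3)^{1/r}+\varepsilon\leqslant e^{5\varepsilon}.$$

Also $\langle c,z^*\rangle\geqslant1$. Hence, in every iteration with an open row, some $j$ has $a_j/c_j\leqslant e^{5\varepsilon}$.

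Put $\Gamma=\Phi^{r-1}/\|w\|_1$. Both $\Gamma$ and $\Gamma a_j/c_j=\Phi^{r-1}a_j/(R^{\mathrm T}w)_j$ are nondecreasing in time. Suppose that $\Gamma$ grew by a factor at most $e^\varepsilon$ during the preceding $S=\lceil2\eta^{-1}\ln(3/\zeta)\rceil$ iterations. Then the index $j$ just found had ratio at most $e^{6\varepsilon}$ in all of them. By (8), $z_j\geqslant\zeta(1+\eta)^S\geqslant3$, which contradicts $\bar\Phi\leqslant2$.

Thus $\Gamma$ grows by a factor $e^\varepsilon$ every $S$ iterations. While a row is open, $\varepsilon^r/(N+2)\leqslant\Gamma\leqslant2^re^{2r}$. The run therefore ends within $O(Sr\varepsilon^{-1}\ln(1/\varepsilon))=\mathrm{poly}$ iterations. ∎

**Theorem 1.** Under Assumptions 1 and 2, let $p\in(1,\infty]$, and let $\mathcal T$ be any rooted spanning tree, of depth $h$. There is an $(\varepsilon,\tau)$-accurate protocol of cost

$$\big(b(\mathcal T)+Kh\big)\,\mathrm{poly}.$$

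Its output is always feasible, and it stops after a predefined number $h\cdot\mathrm{poly}$ of rounds. If $N\geqslant K^2$, the best tree gives cost $\mathcal B(\mathcal G)\,\mathrm{poly}$.

*Proof.* Use Algorithm 3. Mean moves and shortened moves stay in $X_i$, and step 5 preserves the total resource exactly. This proves feasibility.

There are $\mathrm{poly}$ lookups, reports, and scalar sums, each taking $O(h)$ rounds. Lemma 3 gives the cost. The number of estimated quantities is $e^{O(\mathcal L)}$, independently of $C_0$. For large $C_0$, with probability at least $0.99$ no sampling failure occurs. Assume this event.

Consider one pass. Let $\boldsymbol x^*$ solve (3), and put

$$U^0=U(\boldsymbol x^0),\qquad P^*=\sum_i(x_i^*-x_i^0)_+=\sum_i(x_i^*-x_i^0)_-.$$

We claim that, for each grid value

$$\mu\geqslant U^*+\varepsilon U^0+8NK\vartheta/\varepsilon,\tag{9}$$

system (5) is feasible in some run. If $P^*<4N\vartheta/\varepsilon$, the Lipschitz bound gives $U^0\leqslant U^*+2KP^*\leqslant\mu$. The run with only zero moves is then feasible.

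Otherwise, round each move $x_i^*-x_i^0$ toward zero to a menu move $\hat\delta_i$. We have

$$g_i(x_i^0+\hat\delta_i)\leqslant g_i(x_i^*)+\varepsilon g_i(x_i^0)+\vartheta\mathbf 1.$$

For moves of size at least $\vartheta$, this follows from convexity and nonnegativity. For smaller moves it follows from the Lipschitz bound. The rounded upward and downward totals both lie in

$$[e^{-\varepsilon}P^*-N\vartheta,\ P^*]\subset[e^{-2\varepsilon}P^*,\ P^*].$$

Choose a grid value $P\in[e^{-3\varepsilon}P^*,e^{-2\varepsilon}P^*]$. The indicator vector of the moves $\hat\delta_i$ then satisfies (5), proving the claim.

By Lemma 4, the selected $\mu$ is at most $e^\varepsilon$ times the right side of (9). By (7), normalization does not increase any weight, and $P_+/P_-=1+O(\varepsilon)$. Each agent thus transfers weight $O(\varepsilon)$ to its zero move. By convexity, its objective vector after the mean move is at most

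$$\sum_{j\text{ owned by }i}z_j\,g_i(x_i^0+\delta_j)+O(\varepsilon)\,g_i(x_i^0).$$

This bound also holds when the selected run has only zero moves. Step 5 changes the allocation by $O(N\vartheta)$ in $\ell_1$ norm, and so changes $U$ by $O(NK\vartheta)$. For large $C_1$, we obtain

$$U^{\mathrm{new}}\leqslant(1+O(\varepsilon))U^*+O(\varepsilon)U^0+\tau/4 .$$

The coefficient of $U^0$ is at most $1/2$, and $U(\boldsymbol d)\leqslant NK$. After all passes, $U\leqslant(1+O(\varepsilon))U^*+\tau$.

Finally, at least $h-K$ links of $\mathcal T$ have $n_e\geqslant K$, so $Kh\leqslant b(\mathcal T)+K^2$. If $N\geqslant K^2$, then $K^2\leqslant N\leqslant2b(\mathcal T)$. ∎

### 3.3 Optimality on every graph

In this subsection, $c>0$ and implied constants depend only on $p$, and $K$ is sufficiently large. Fix an $(\varepsilon,\tau)$-accurate protocol and an agent $o$.

Choose integers $n,u\geqslant1$ and $m\geqslant2$ with $num\leqslant K$. Arrange $num$ objectives into $n$ *blocks*, each having $u$ *slots* of $m$ objectives. All other objectives are zero. Let $s=nu$, and choose $\Lambda\in(0,1]$ such that

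$$\|(1,\varkappa)\|_p\leqslant1+\Lambda/100,\qquad\text{where }\varkappa=2\Lambda u(m-1)^{-1/q}.\tag{10}$$

Let $\mathcal A\subset\mathcal V\setminus\{o\}$ have at least $Q=\lceil30K\ln K\rceil$ agents. Draw an instance as follows.

- One uniformly random objective in each slot is *marked*.
- Agents outside $\mathcal A$ have $X_i=\{0\}$ and $d_i=0$. Agent $o$ has load one on each marked objective. All their other loads are zero.
- Each $i\in\mathcal A$ independently receives a uniform block and is declared *good* or *bad* by a fair coin. It forms a set $T_i$ by choosing a uniform unmarked objective in every slot of its block. If it is bad, its choice in one uniform slot is replaced by the marked objective.
- The data of $i\in\mathcal A$ are $X_i=[0,1]$, $d_i=1/4$, and $g_i^k(x)=\Lambda sx/|\mathcal A|$ for $k\in T_i$, with $g_i^k=0$ otherwise. It is not told its type.

Define $\Delta_i=\mathbb E[x_i\mid i\text{ good}]-\mathbb E[x_i\mid i\text{ bad}]$ and $\mathcal A'=\{i\in\mathcal A:\Delta_i\geqslant1/8\}$.

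**Lemma 5.** If $\varepsilon,\tau\leqslant\Lambda/100$, then $|\mathcal A'|\geqslant|\mathcal A|/8$.

*Proof.* By Chernoff bounds, with probability at least $0.99$ there are at least $|\mathcal A|/4$ good agents, and every unmarked objective lies in at most $2|\mathcal A|/(n(m-1))$ sets $T_i$. On this event, divide the demand equally among the good agents. Each marked total is one, and each of the $s(m-1)$ unmarked totals is at most $2\Lambda u/(m-1)$. By (10),

$$U^*\leqslant s^{1/p}(1+\Lambda/100).$$

For any feasible allocation, put $\phi=|\mathcal A|^{-1}\sum_{i\text{ bad}}x_i$. The marked totals have mean $1+\Lambda\phi$, so $U\geqslant s^{1/p}(1+\Lambda\phi)$. An accurate output therefore has $\phi\leqslant0.04$. The two events hold together with probability at least $0.98$, and hence

$$\frac1{2|\mathcal A|}\sum_{i\in\mathcal A}\Delta_i=\frac1{|\mathcal A|}\mathbb E\Big[\sum_{i\text{ good}}x_i-\sum_{i\text{ bad}}x_i\Big]\geqslant0.98(0.25-0.08)-0.02>\frac18 .$$

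The mean of $\Delta_i$ exceeds $1/4$, and every $\Delta_i$ is at most one. The claim follows. ∎

Let $f_e$ be the expected number of bits on link $e$ under this distribution.

**Lemma 6.** There is an absolute constant $u_0\geqslant2$ such that, for every $W\subset\mathcal V\setminus\{o\}$:

(a) if $m\geqslant3$, $u\geqslant u_0$, and $|W|\leqslant1+n/16$, then $f(\partial W)\geqslant cu|W\cap\mathcal A'|$;

(b) if $m=2$, $u=1$, and $n=\lfloor K/2\rfloor$, then $f(\partial W)\geqslant c\min\{|W\cap\mathcal A'|,K\}$.

*Proof.* Let Alice simulate $\mathcal V\setminus W$ and Bob simulate $W$. Make the block assignment $\boldsymbol j$ public, and let $\Delta_i(\boldsymbol j)$ denote $\Delta_i$ computed conditionally on $\boldsymbol j$.

(a) Call $i\in W\cap\mathcal A$ *alone* if no other agent of that set has its block. This fails with probability at most $1/16$. For $i\in W\cap\mathcal A'$, Jensen's inequality gives

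$$\mathbb E\big[\Delta_i(\boldsymbol j)^2\,\mathbf 1_{\{i\text{ alone}\}}\big]\geqslant(1/8-1/16)^2.\tag{11}$$

Fix $\boldsymbol j$. In blocks containing several agents of $W$, generate the marks and those agents' sets publicly. In blocks containing none, Alice generates the marks.

For each agent $i$ that is alone, give Alice bits $X_{it}$ and Bob bits $Y_{it}$, $t=1,\ldots,u$. Public randomness matches these indices uniformly to the slots of the block, and chooses a uniform ordered triple of distinct objectives in each slot. Alice marks the third objective if $X_{it}=1$, and the first otherwise. Bob puts the third in $T_i$ if $Y_{it}=1$, and the second otherwise.

If no pair $(X_{it},Y_{it})$ equals $(1,1)$, the marks and $T_i$ have exactly the law for a good agent. If exactly one pair does, they have the law for a bad agent. Alice knows all marks, so she can privately generate the data of her own agents.

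Draw the bits as follows. Choose the type of $i$ by a fair coin. If it is bad, set one uniformly chosen pair to $(1,1)$. Generate each remaining pair as in Lemma 2, using a coin $D_{it}$. The simulation now has the required instance distribution. Let $Z$ consist of the public randomness, these types, the chosen positions, and the coins $D_{it}$. Given $Z$, all the bits are independent.

Let $\Pi$ be the messages crossing the cut, followed by one bit of mean $x_i$ from Bob for each $i\in W\cap\mathcal A'$. Conditional independence gives

$$\mathsf H(\Pi)\geqslant\mathsf I(X,Y;\Pi\mid Z)\geqslant\sum_{i,t}\mathsf I(X_{it},Y_{it};\Pi\mid Z).\tag{12}$$

Consider a term with $i\in\mathcal A'$. Condition on $i$ being good, and fix the rest of $Z$ except $D_{it}$. The players can generate all other bits privately. This defines a private-coin protocol with input $(X_{it},Y_{it})$.

Averaged over the fixed variables, input $(0,0)$ produces the instance law given that $i$ is good. Input $(1,1)$ produces the law given that $i$ is bad. Because of Bob's appended bit, the mean total variation distance between the two transcripts is at least $|\Delta_i(\boldsymbol j)|$. By Lemma 2 and Jensen's inequality, this term of (12) is at least $\Delta_i(\boldsymbol j)^2/16$.

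Average over $\boldsymbol j$, and use (2) and (11). This yields

$$f(\partial W)+3\sqrt{f(\partial W)}+|W\cap\mathcal A'|\geqslant2^{-12}u\,|W\cap\mathcal A'|,$$

which proves (a) with $u_0=2^{13}$.

(b) Here the objective of each agent is uniform in its block, whatever the mark is. Thus the vector $\sigma\in\{0,1\}^n$ of marks is independent of the collection $Z$ of Bob's data, his coins, and the public randomness. For the cut transcript $\Pi$,

$$\mathsf H(\Pi)\geqslant\sum_{j=1}^n\mathsf I(\sigma_j;\Pi\mid Z).$$

Choose $W'\subset W\cap\mathcal A'$ of size $\min\{|W\cap\mathcal A'|,\lfloor n/16\rfloor\}$, and define being alone relative to $W'$. Then (11) holds again.

Fix $\boldsymbol j$, and let $i$ be alone in block $j$. Given $Z$, its type is a fair bit equivalent to $\sigma_j$. Its output is a function of $(Z,\Pi)$. By data processing and Pinsker's inequality, the $j$-th term is at least $c\Delta_i(\boldsymbol j)^2$. Averaging gives $\mathsf H(\Pi)\geqslant c|W'|$, and (2) proves (b). ∎

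An accurate protocol may neglect a small group of remote agents, so one distribution does not control every cut. The next proof repeatedly moves the hard instance onto the agents that were neglected.

**Theorem 2.** For each $p\in(1,\infty]$ there are $\varepsilon_0,c,K_0>0$ with the following property. Let $K\geqslant K_0$, $N\geqslant K^2$, and $\varepsilon,\tau\leqslant\varepsilon_0$. On every connected graph, every protocol that is $(\varepsilon,\tau)$-accurate under Assumptions 1 and 2 has cost at least

$$c\max\big\{NK^\gamma,\ \mathcal B(\mathcal G)/\log^6N\big\}.$$

Consequently, for fixed $p,\varepsilon,\tau$ in this range, the optimal cost is $\mathcal B(\mathcal G)$ up to factors polylogarithmic in $N$.

*Proof.* Since $p>1$, some $\Lambda\in(0,1]$ satisfies $\|(1,2\Lambda)\|_p\leqslant1+\Lambda/100$. Put $\varepsilon_0=\Lambda/100$, and let $\mathsf C$ be the cost of the protocol.

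For each power of two $\nu\leqslant c_1K$, define a *scale* by

$$n=16\nu,\qquad u=\lfloor(K/(3n))^\gamma\rfloor,\qquad m=\lceil u^q\rceil+1 .$$

Choose $c_1$ small enough that $u\geqslant u_0$. Then $num\leqslant3nu^{1+q}\leqslant K$ and $u\nu\geqslant c\,b(\nu)$. Add a *top scale* with the parameters of Lemma 6(b). At every scale $\varkappa\leqslant2\Lambda$, so (10) holds.

First take $\nu=1$ and $\mathcal A=\mathcal V\setminus\{o\}$, which has at least $Q$ agents for large $K$. Sum Lemma 6(a) over the singletons of $\mathcal A'$. Each link is counted at most twice, so Lemma 5 gives

$$\mathsf C\geqslant cNK^\gamma.\tag{13}$$

Now fix any scale. Start with $\mathcal A=\mathcal V\setminus\{o\}$, and replace $\mathcal A$ by $\mathcal A\setminus\mathcal A'$ as long as $|\mathcal A|\geqslant Q$. By Lemma 5, this stops after $O(\log N)$ steps and leaves a set $\mathcal R$ with $|\mathcal R|<Q$. Add the expected link loads of these distributions. Their total is $O(\mathsf C\log N)$. By Lemma 6, their sum on $\partial W$, for $o\notin W$, is at least

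- $cu|W\setminus\mathcal R|$ at scale $\nu$, provided that $|W|\leqslant\nu$;
- $c\min\{|W\setminus\mathcal R|,K\}$ at the top scale.

For each $i\in\mathcal R$, also add weight $u$ to every link of some subtree of $\mathcal G$ that contains $i$ and has $\min\{N,2Q\}$ vertices. The added weight is at most $2uQ^2=O(\mathsf C\log^2K)$, by (13) and $N\geqslant K^2$.

If more than half of $W$ lies in $\mathcal R$, then $|W|<\min\{N,2Q\}$. The subtree of each $i\in W\cap\mathcal R$ therefore crosses $\partial W$, and together they contribute at least $u|W|/2$. Thus the two bounds above hold with $W$ in place of $W\setminus\mathcal R$, after decreasing $c$.

Let $\bar f$ be the sum of these weights over all $O(\log K)$ scales. For a given $W$, use the scale with $\nu/2<|W|\leqslant\nu$, or the top scale if there is none. We obtain

$$\bar f(\partial W)\geqslant c\,b(|W|)\quad\text{whenever }o\notin W,\qquad\sum_e\bar f_e=O(\mathsf C\log^3N).$$

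Apply Lemma 1 to $\bar f$, root the resulting tree at $o$, and let $W_e$ be the set of agents below $e$. Then

$$c\,\mathcal B(\mathcal G)\leqslant\sum_{e\in\mathcal T}\bar f(\partial W_e)=\sum_{ij\in\mathcal E}\bar f_{ij}\operatorname{dist}_{\mathcal T}(i,j)=O(\mathsf C\log^6N).$$

Together with (13) and Theorem 1, this completes the proof. ∎

**Remark 1.** The saving disappears at high accuracy. Take $n=1$, $m=3$, $u=\lfloor K/3\rfloor$, and $\Lambda=cK^{-q}$. Condition (10) holds for small $c$. For large $K$ and $N\geqslant K^2$, the argument for (13) then gives cost $\Omega(NK)$ on every graph when $\varepsilon,\tau\leqslant\Lambda/100$. The dependence on $1/\varepsilon$ in Theorem 1 therefore cannot be made polylogarithmic.

## 4 Examples

We evaluate $\mathcal B(\mathcal G)$ analytically for large $K$ and $N\geqslant K^2$. On every graph, $\mathcal B(\mathcal G)\geqslant(N-1)K^\gamma$.

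*Small diameter.* Since $b(n)\leqslant nK^\gamma$, a breadth-first tree gives $\mathcal B(\mathcal G)\leqslant NK^\gamma\operatorname{diam}(\mathcal G)$.

*Rings.* Every spanning tree is a path, and at least $N-2K$ of its links have $n_e\geqslant K$. Hence $\mathcal B(\mathcal G)=\Theta(NK)$.

*Grids.* Consider a cubic grid of fixed dimension $a$ whose side is a power of two. Route one unit from each agent through the lowest corners of the successive dyadic cubes containing it. Since $b$ is subadditive, the step from cubes of side $2^j$ costs

$$O\big(N2^{-ja}\,2^j\,b(2^{ja})\big)=O\big(NK^{\max\{\gamma,1/a\}}\big).$$

A nondecreasing concave cost on single-sink flows is minimized at an extreme flow, which is supported on a tree. Hence $\mathcal B(\mathcal G)=O(NK^{\max\{\gamma,1/a\}}\log N)$.

Conversely, in any rooted tree, the root and the links with $n_e\geqslant K$ form a connected subgraph. If it has at least $cNK^{1/a-1}$ links, these already cost $cNK^{1/a}$. Otherwise, at most $O(cN+K)\leqslant N/2$ agents lie within distance $K^{1/a}$ of it, for small $c$. Each remaining agent uses at least $K^{1/a}$ links on which $b(n_e)\geqslant n_e$. The cost is again $\Omega(NK^{1/a})$.

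Under the conditions of Theorem 2, with fixed tolerances, the optimal cost divided by $N$ is therefore as follows, up to factors polylogarithmic in $N$.

| Network | General $p>1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|
| Polylogarithmic diameter | $K^\gamma$ | $K^{1/3}$ | $K^{1/2}$ |
| Three-dimensional grid | $K^{\max\{\gamma,1/3\}}$ | $K^{1/3}$ | $K^{1/2}$ |
| Planar grid | $K^{1/2}$ | $K^{1/2}$ | $K^{1/2}$ |
| Ring | $K$ | $K$ | $K$ |

## 5 Conclusion

For fixed $p>1$, fixed small tolerances, large $K$ and $N\geqslant K^2$, the communication needed for an $L_p$ compromise is given on every graph by the tree problem (1), up to polylogarithmic factors. On well-connected networks it is polynomially smaller than one price per objective per agent. The saving uses the fact that objectives measured from local ideal values are nonnegative, which permits multiplicative estimates from few samples.

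The result is asymptotic in $K$. The powers of $1/\varepsilon$ and $\log N$ are large, so we claim no practical gain for a handful of objectives. The algorithm uses a precomputed rooted tree and locally known weights, and its cost does not include the $K$ auxiliary problems from which [2] derives its weights. The sharp dependence on $\varepsilon$, the range $N<K^2$, and vector decisions remain open.

## References

1. Li Z, Ding Z. Distributed multiobjective optimization for network resource allocation of multiagent systems. IEEE Trans Cybern, 2021, 51: 5800–5810
2. Zhang K P, Xu L, Yi X L, et al. Predefined-time distributed multiobjective optimization for network resource allocation. Sci China Inf Sci, 2023, 66: 170204
3. Gong T, Li Z, Xu Y, Ding Z. Prescribed-time convergent distributed multiobjective optimization with dynamic event-triggered communication. 2024. arXiv:2408.09602
4. Grigoriadis M D, Khachiyan L G. Coordination complexity of parallel price-directive decomposition. Math Oper Res, 1996, 21: 321–340
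5. Luby M, Nisan N. A parallel approximation algorithm for positive linear programming. In: Proceedings of STOC, 1993
6. Young N E. Sequential and parallel algorithms for mixed packing and covering. In: Proceedings of FOCS, 2001
7. Nisan N, Segal I. The communication requirements of efficient allocations and supporting prices. J Econ Theory, 2006, 129: 192–224
8. Cummings R, Ligett K, Radhakrishnan J, et al. Coordination complexity: small information coordinating large populations. In: Proceedings of ITCS, 2016
9. Askin B, Sharma P, Joshi G, et al. Federated communication-efficient multi-objective optimization. 2024. arXiv:2410.16398
10. Tsitsiklis J N, Luo Z Q. Communication complexity of convex optimization. J Complexity, 1987, 3: 231–243
11. Vempala S S, Wang R, Woodruff D P. The communication complexity of optimization. In: Proceedings of SODA, 2020
12. Woodruff D P, Zhang Q. Tight bounds for distributed functional monitoring. In: Proceedings of STOC, 2012
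13. Bar-Yossef Z, Jayram T S, Kumar R, et al. An information statistics approach to data stream and communication complexity. J Comput Syst Sci, 2004, 68: 702–732
14. Chattopadhyay A, Radhakrishnan J, Rudra A. Topology matters in communication. In: Proceedings of FOCS, 2014
15. Chattopadhyay A, Rudra A. The range of topological effects on communication. In: Proceedings of ICALP, 2015
16. Awerbuch B, Azar Y. Buy-at-bulk network design. In: Proceedings of FOCS, 1997
17. Elkin M, Emek Y, Spielman D A, et al. Lower-stretch spanning trees. SIAM J Comput, 2008, 38: 608–628
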